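# One Scalar Readout Determines a Reaction-Diffusion System and Its Hidden Species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on reaction-diffusion (RD) systems rarely resolve every species. Often a single signal is recorded, and neither its dependence on the concentrations nor the number of species is known. We prove that such a recording nevertheless determines the whole system. Consider a real analytic RD system in dimension $d\geq2$ with distinct diffusion coefficients, whose reaction term satisfies two explicit, generic conditions. Observe any non-constant analytic function of the state, along one trajectory with generic unknown initial value, on an arbitrarily small space-time window. Then no analytic system with fewer species reproduces the data. Every analytic system with the same number of species that reproduces them has the same diffusion coefficients, reaction term, readout function and hidden trajectory, up to the numbering, units and offsets of the species. For generic mass-conserving kinetics with one observed species, quasipositivity and mass conservation also fix the units and offsets. Consequently, physically consistent model learning from one species converges to the true model.

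***MSC Codes:*** 35R30, 35K57, 93B30, 93B20, 12H05

## 1 Introduction

Model learning infers differential equations from data. A learned equation can be read as a mechanism only if no essentially different equation explains the same data. We study this question for reaction-diffusion systems with a readout,

$$
\partial_tu=D\Delta u+f(u)\quad\text{in }Q=\,]0,T[\,\times\Omega,\qquad y=h(u),\tag{RD}
$$

under homogeneous Neumann boundary conditions. The state $u=(u_n)_{n=1}^N$ describes $N$ species, and $D=\operatorname{diag}(d_1,\dots,d_N)$ contains their diffusion coefficients. The readout $y$ may be a single concentration, a total density, or an uncalibrated optical signal.

Our starting point is the work of Holler and Morina [1]. They build quasipositivity and mass control into learnable reaction terms and prove that the learned models converge. Their result assumes that the limiting measurement operator is injective, so that the data determine all species. Even then, the limit is selected by a regularization functional and need not be the model that generated the data. They name the joint determination of $D$ and $f$ as a remaining limitation.

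Here we take $N$, $D$, $f$, $h$ and the initial value to be unknown, and we allow $y$ to be scalar. For ordinary differential equations, such data cannot determine the kinetics, since every nonlinear change of the state variables gives a model with the same output. Diffusion rules out most pointwise changes of variables, but it creates another difficulty. Two models with the same output may be related by a transformation that involves derivatives, or that is nonlocal. Subsection 5.3 gives two mass action systems with identical readouts in which the observed species has different diffusion coefficients.

We show that nonlinear coupling excludes all these transformations. Linearized at high frequency, (RD) splits into $N$ branches, and two models with the same output differ by one pseudodifferential multiplier on each branch. The multipliers must be compatible with the resonant interactions of three branches. For $d\geq2$, this forces them to be constants.

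**Contributions.**

1) *Identifiability from one readout* (Theorem 14). Under three explicit conditions on the true model, one generic trajectory of $y$ determines $N$, $D$, $f$, $h$ and $u$, up to renumbering and a componentwise affine map. The competing model is any analytic model with at most $N$ species. None of the three conditions can be omitted.

2) *Genericity* (Example 2, Proposition 4). The conditions on $f$ hold, for all non-constant readouts at once, for generic polynomial kinetics and for standard models such as Lotka-Volterra, Schnakenberg and Gray-Scott. The exceptional initial values form a negligible set that does not depend on the models.

3) *A sharp criterion for $N$ and $D$* (Theorem 9). In every dimension and for generic $D$, the readout determines the number of species and the diffusion coefficients if and only if every species influences it.

4) *Convergence to the true model* (Corollary 15, Theorem 17). Physical consistency removes the affine ambiguity, and an all-at-once learning problem recovers the true model from noisy samples of one species.

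**Organization.** Section 2 reviews earlier work. Section 3 introduces the conditions on the model and on the initial value. Section 4 proves the identifiability results. Section 5 applies them to model learning and discusses limitations. Appendix A contains two deferred proofs, and Appendix B states the results used from the literature.

## 2 Related work

**Inverse problems for RD systems.** Reaction terms have been recovered from overposed data for the species [3] and from boundary measurements for families of prescribed inputs [4, 5]. Carleman estimates determine coefficients in a system of known form from one component [6]. In these works, the number of species and the meaning of the measured quantity are known.

**Identifiability of learned models.** For fully observed states, [7] studies when a solution determines its equation, and [1, 2] obtain uniqueness by regularization. The closest results for partial observations are those of Browning, Taşcă, Falcó and Baker [8] and of Byrne et al. [9]. Both use differential elimination for a given model with finitely many parameters. The former treats models that are linear in the hidden species, and observes that diffusion can make additional parameters identifiable. Numerical reconstructions from partial observations are reported in [10].

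For ordinary differential equations, minimal realizations are unique only up to diffeomorphism [11], and unknown readout functions can be non-identifiable even in a fixed parametric model [12]. For latent stochastic differential equations observed in two noise regimes, [13] reduces the admissible coordinate changes to permutations, scalings and shifts. We know of no earlier result that identifies a nonparametric RD system with hidden species from one passive recording.

**Origin of the methods.** The module of differentials in Subsection 4.1 adapts a construction from differential algebra [14]. Formal diagonalization comes from the symmetry approach to integrable systems [15]. Obstructions on resonance sets, and their formulation as divisibility of symbols, go back to Zakharov and Schulman [16] and to Sanders and Wang [17]. The use of nonlinear wave interactions in inverse problems is due to Kurylev, Lassas and Uhlmann [18]. Power series that satisfy no analytic differential equation are studied in [19]. The proof of Proposition 4 uses a counting argument in the style of Vitushkin's work on superpositions.

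## 3 Identifiable classes

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, smooth domain. A *model* $(D,f,h)$ with $N$ species consists of a positive diagonal matrix $D$ and real analytic maps $f:U\to\mathbb R^N$ and $h:U\to\mathbb R^L$, where $U\subseteq\mathbb R^N$ is open and convex. This includes polynomial and rational kinetics, and neural networks with analytic activation. The main case is $L=1$. A *trajectory* is a function $u\in\mathcal C(\overline Q;U)$ that solves the Neumann problem (RD) classically for $t>0$. We write $\partial_j$ for the derivative with respect to the $j$-th species.

**Definition 1 (Equivalence).** Let $v$ be a trajectory of a model $(\tilde D,g,\tilde h)$ with $M$ species and domain $V$. We call $(\tilde D,g,\tilde h,v)$ *equivalent* to $(D,f,h,u)$ if $M=N$ and, after renumbering its species, there are an invertible diagonal matrix $C$ and $b\in\mathbb R^N$ such that

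$$
\tilde D=D,\qquad u=Cv+b,\qquad f(Cw+b)=Cg(w),\qquad h(Cw+b)=\tilde h(w)\tag{1}
$$

for all $w\in V$ with $Cw+b\in U$.

Equivalent quadruples have the same readout, so identification up to equivalence is the best possible conclusion. For the true model, we assume throughout that every component $h_\nu$ is non-constant. We put $I_\nu=\{j:\partial_jh_\nu\not\equiv0\}$ and consider three conditions.

**Distinct diffusion.** The first condition is

$$
d_i\neq d_j\quad\text{for }i\neq j.\tag{$\mathcal D$}
$$

**Nonlinear coupling.** A set $S$ of species *acts outward* if $\partial_j\partial_lf_i\not\equiv0$ for some $i\notin S$, $l\in S$ and $j\in S\cup\{i\}$. Typical causes are a member of $S$ consuming an outside species, or two members of $S$ producing one. We require that

$$
\text{every nonempty proper subset that meets all or none of }I_1,\dots,I_L\text{ acts outward.}\tag{$\mathcal C$}
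$$

For $L=1$, this concerns every nonempty proper subset of the species.

**Asymmetry.** Let $\mathfrak a$ be the space of vector fields $z(u)=(\alpha_nu_n+\beta_n)_{n=1}^N$, which generate changes of units and offsets. With $[z,f]=f'z-z'f$, we require that

$$
z\in\mathfrak a,\quad h'z\equiv0,\quad[z,f]\in\mathfrak a\quad\Longrightarrow\quad z=0.\tag{$\mathcal A$}
$$

We call $f$ *rigid* if every nonempty proper subset acts outward and $[z,f]\notin\mathfrak a$ for all $z\in\mathfrak a\setminus\{0\}$. A rigid $f$ satisfies $(\mathcal C)$ and $(\mathcal A)$ for every readout.

**Example 2.**

i) *Lotka-Volterra systems* $f_i=u_i(r_i+\sum_la_{il}u_l)$ with $N\geq2$ and irreducible $(a_{il})$ are rigid. Indeed, for $l\neq i$ we have $\partial_i\partial_lf_i=a_{il}$, and the coefficients of $u_iu_l$ and $u_l$ in $[z,f]_i$ are $a_{il}\alpha_l$ and $a_{il}\beta_i$. This covers food chains of any length and the susceptible-infected part of the SIR model.

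ii) *The Schnakenberg, Gray-Scott and Brusselator models* have the form $k\,u_1^2u_2\,(1,-1)$ plus affine terms, with $k\neq0$. Both singletons act outward. The nonlinear terms of $[z,f]$ vanish only if $\alpha_1+\alpha_2=\alpha_1=\beta_1=\beta_2=0$. Hence these models are rigid.

iii) *Generic polynomial kinetics* of degree at most $p$ are rigid for all $p,N\geq2$. Rigidity asks that certain linear functions of $f$ do not vanish, and that $z\mapsto[z,f]$ is injective modulo $\mathfrak a$. In a finite-dimensional space that contains one rigid field, it therefore holds outside a proper algebraic subset. This also applies to the span of the mass-conserving mass action fields of degree at most $p$. It contains the rigid field $f_n=u_n(u_{n-1}-u_{n+1})$, where $u_0=u_{N+1}=0$.

iv) *The binding reaction* $X_1+X_2\rightleftharpoons X_3$ is not rigid. If $u_1$ is observed and $d_1$ is known, however, then $f_1(u)=\partial_tu_1-d_1\Delta u_1$ is observed as well. Conditions $(\mathcal C)$ and $(\mathcal A)$ hold for $h=(u_1,f_1)$.

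The experiment must also be informative. For instance, a spatially constant trajectory says nothing about $D$. Let $\mathcal X$ be the Fréchet space of functions in $\mathcal C^\infty(\overline\Omega)^N$ that satisfy the Neumann condition, and write $j^ku_0=(\partial_x^\alpha u_0)_{|\alpha|\leq k}$.

**Definition 3 (Free initial value).** We call $u_0\in\mathcal X$ *free* if there is no $k$ for which $j^ku_0$ maps a nonempty open subset of $\Omega$ into a real analytic submanifold of codimension one.

**Proposition 4.** *The free initial values are residual in $\mathcal X$. They are also prevalent in the sense of [20].*

*Proof.* See Appendix A.1. ∎

## 4 Identifiability from a single readout

The following assumption is in force throughout this section.

**Assumption 5.** The model $(D,f,h)$ satisfies $(\mathcal D)$, and $u$ is a trajectory with free initial value $u_0$. Further, $v$ is a trajectory of a model $(\tilde D,g,\tilde h)$ with $M\leq N$ species, and $h(u)=\tilde h(v)$ on a nonempty open subset of $Q$.

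Nothing else is assumed about the second model or its initial value. The bound on $M$ is needed because unobserved, decoupled species can always be added. By (B1), both trajectories are analytic in $Q$. Hence $y=h(u)=\tilde h(v)$ on all of $Q$.

### 4.1 Linearization along one trajectory

The models agree along only one trajectory, so we cannot differentiate with respect to the data. We construct an algebraic substitute for this derivative.

Introduce variables $u_{n,\alpha}$ and $v_{n,\alpha}$ for $\partial_x^\alpha u_n$ and $\partial_x^\alpha v_n$. An *expression* is a polynomial in the variables with $|\alpha|\geq1$, whose coefficients are analytic functions of the variables with $\alpha=0$ near the compact set $(u,v)(\overline Q)$. The total derivatives $\partial_{x_r}$ and $\partial_t$ act on expressions, the latter through the two differential equations.

Evaluation along $(u,v)$ maps expressions to analytic functions on $Q$ and commutes with these derivatives. Let $\mathfrak p$ be its kernel. Its image is an integral domain, whose field of fractions we denote by $\mathbb K$.

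Take the $\mathbb K$-vector space with one basis vector $\delta z$ for each variable $z$. For an expression $F$, put $\delta F=\sum_z(\partial F/\partial z)\,\delta z$, with the coefficients evaluated along $(u,v)$. For $\partial\in\{\partial_t,\partial_{x_r}\}$, define

$$
\partial(c\,\delta z)=(\partial c)\,\delta z+c\,\delta(\partial z).
$$

The chain rule gives $\partial\delta F=\delta\partial F$. Let $\mathcal W_0$ be the quotient of this space by the span of $\delta\mathfrak p$. The operators $\partial$ descend to $\mathcal W_0$, and $\delta$ induces a derivation $\mathbb K\to\mathcal W_0$ that commutes with them. They also commute with each other, since their commutators are $\mathbb K$-linear and vanish on $\delta\mathbb K$. Thus $\mathcal W_0$ is a left module over the ring $\mathbb D=\mathbb K[\partial_{x_1},\dots,\partial_{x_d}]$ of differential operators, generated by the $\delta u_n$ and $\delta v_n$. In this module,

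$$
\partial_t\delta u=A\,\delta u,\quad A=D\Delta+f'(u),\qquad\partial_t\delta v=\tilde A\,\delta v,\quad\tilde A=\tilde D\Delta+g'(v).\tag{2}
$$

**Lemma 6.** *The elements $\delta u_1,\dots,\delta u_N$ are linearly independent over $\mathbb D$. Moreover, $\phi(u)\neq0$ in $\mathbb K$ for every analytic $\phi\not\equiv0$ on $U$.*

*Proof.* Suppose that a nonzero combination of the $\delta u_{n,\alpha}$ lies in the span of $\delta F_1,\dots,\delta F_r$, with $F_s\in\mathfrak p$. We may take the $\delta F_s$ to be linearly independent. Let $k$ bound the order of the variables in $F=(F_s)_s$. Along $(u,v)$, the Jacobian $F'$ has rank $r$ on a dense subset of $Q$. Its submatrix $F_v'$ of derivatives with respect to the $v_{n,\alpha}$ has rank less than $r$ on all of $Q$.

Cover $(u,v)(\overline Q)$ by finitely many compact boxes near which the coefficients of $F$ are analytic. Let $\Sigma$ be the set of joint $k$-jets over these boxes at which

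$$
F=0,\qquad\operatorname{rank}F'=r,\qquad\operatorname{rank}F_v'<r.
$$

Let $\pi$ be the projection to the $k$-jets of $u$. At a point of $\Sigma$, the manifold $\{F=0,\ \operatorname{rank}F'=r\}$ has a nonzero conormal vector without $v$-components. Hence the point is critical for the restriction of $\pi$ to this manifold. By Sard's theorem, $\pi(\Sigma)$ has empty interior. By (B2), its closure is a finite union of analytic submanifolds of positive codimension.

This closure contains $j^ku(t,x)$ for a dense set of $(t,x)\in Q$. By (B1), it therefore contains $j^ku_0(\Omega)$. The preimages of the submanifolds under $j^ku_0$ are finitely many locally closed sets that cover $\Omega$. One of them has an interior point, which contradicts freeness.

Finally, if $\phi(u)=0$, then $\phi'(u)\delta u=0$, and so $\partial_j\phi(u)=0$ for all $j$. By induction, all derivatives of $\phi$ vanish on the range of $u$. Thus $\phi\equiv0$. ∎

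### 4.2 Number of species and diffusion coefficients

Let $\mathbb S$ be the ring of formal symbols $p=\sum_{m\leq m_0}p_m(\xi)$, where $p_m\in\mathbb K(\xi_1,\dots,\xi_d)$ is homogeneous of degree $m\in\mathbb Z$. The product is

$$
pp'=\sum_\alpha\frac1{\alpha!}\,\partial_\xi^\alpha p\cdot\partial_x^\alpha p'.
$$

The identification $\partial_{x_r}=\xi_r$ embeds $\mathbb D$ in $\mathbb S$, with $\Delta=|\xi|^2=\sum_r\xi_r^2$. The *leading part* $\sigma(p)$ is the highest nonzero homogeneous term, and its degree is the *order* of $p$. We put $\sigma(0)=0$. For an array of symbols, $\sigma$ retains the highest degree that occurs in any entry. A dot denotes $\partial_t$ applied to the coefficients.

For $p\neq0$, the symbol $p\,\sigma(p)^{-1}$ is invertible by a Neumann series, so $\mathbb S$ is a skew field. Put $\mathcal W=\mathbb S\otimes_{\mathbb D}\mathcal W_0$, with $\partial_t(p\,\omega)=\dot p\,\omega+p\,\partial_t\omega$. From now on, $\delta$ takes values in $\mathcal W$. By Lemma 6 and (B3), the $\delta u_n$ form a basis of their $\mathbb S$-span $\mathcal U\subseteq\mathcal W$.

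**Lemma 7.** *There are matrices $\Theta$ and $\Lambda=\operatorname{diag}(\Lambda_j)$ over $\mathbb S$ such that $\sigma(\Lambda_j)=d_j|\xi|^2$, the matrix $\Theta-\mathrm{Id}$ has zero diagonal and order at most $-2$, and*

$$
A\Theta=\dot\Theta+\Theta\Lambda.\tag{3}
$$

*The basis $\eta=\Theta^{-1}\delta u$ satisfies $\partial_t\eta_j=\Lambda_j\eta_j$. Every $\partial_t$-invariant subspace of $\mathcal U$ is spanned by some of the $\eta_j$.*

*Proof.* Take $\Theta=\mathrm{Id}+\sum_{m\leq-2}\Theta^{(m)}$ and $\Lambda=D|\xi|^2+\sum_{m\leq0}\Lambda^{(m)}$, where the superscript is the degree. Then (3) holds in degrees $2$ and $1$. In degree $m\leq0$, it prescribes

$$
|\xi|^2\big(D\Theta^{(m-2)}-\Theta^{(m-2)}D\big)-\Lambda^{(m)}
$$

in terms of the preceding coefficients. By $(\mathcal D)$, there is a solution with $\Theta^{(m-2)}$ off-diagonal and $\Lambda^{(m)}$ diagonal. The equation for $\eta$ follows from (2) and (3).

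Any subspace has a basis of the form $\omega_i=\eta_i+\sum_{j\notin J}p_{ij}\eta_j$, $i\in J$, for some index set $J$. If the subspace is invariant, it contains

$$
\partial_t\omega_i-\Lambda_i\omega_i=\sum_{j\notin J}(\dot p_{ij}+p_{ij}\Lambda_j-\Lambda_ip_{ij})\,\eta_j.
$$

This vector has no components in $J$, so it vanishes. If $p_{ij}\neq0$, its $j$-th coefficient would have the nonzero leading part $(d_j-d_i)|\xi|^2\sigma(p_{ij})$. Hence all $p_{ij}$ vanish. ∎

For $a=(\nu,k)$, put $y_a=\partial_t^ky_\nu$ and $a^+=(\nu,k+1)$. The first model represents $y_a$ by an expression $Y_a$ in $u$, and the second by an expression $\tilde Y_a$ in $v$. Their linearizations are rows over $\mathbb D$ with

$$
\delta y_a=Y_a'\,\delta u=\tilde Y_a'\,\delta v.
$$

The $\mathbb S$-span $\mathcal Y$ of all $\delta y_a$ is invariant under $\partial_t$. Hence $\mathcal Y=\operatorname{span}\{\eta_i:i\in I\}$ for some set $I$. Since $\delta y_\nu=h_\nu'(u)\Theta\eta$, the set $I$ contains every $j$ with $(h_\nu'(u)\Theta)_j\neq0$. In particular, it contains every $I_\nu$.

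**Lemma 8.** *Suppose that $\mathcal Y=\mathcal U$. Then $M=N$, both $\delta u$ and $\delta v$ are bases of $\mathcal W$, and $\tilde D=D$ after renumbering. Let $\tilde\Theta,\tilde\Lambda,\tilde\eta$ be the objects of Lemma 7 for the second model. Then there are $q_j\in\mathbb S\setminus\{0\}$ with*

$$
\eta_j=q_j\tilde\eta_j,\qquad\Lambda_jq_j=\dot q_j+q_j\tilde\Lambda_j.\tag{4}
$$

*Proof.* The span of the $M\leq N$ elements $\delta v_n$ contains the $N$-dimensional space $\mathcal Y=\mathcal U$. This proves the first two claims.

Write $\delta v=X\eta$ with $X$ invertible. Then $\tilde AX=\dot X+X\Lambda$. The leading part of the $j$-th column of $X$ is therefore an eigenvector of $\tilde D$ with eigenvalue $d_j$. By $(\mathcal D)$, we have $\tilde D=D$ after renumbering, and the proof of Lemma 7 applies to the second model.

Writing $\eta_i=\sum_jq_{ij}\tilde\eta_j$ gives $\Lambda_iq_{ij}=\dot q_{ij}+q_{ij}\tilde\Lambda_j$. Comparison of leading parts shows that $q_{ij}=0$ for $i\neq j$. ∎

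Draw an edge $l\to i$ if $l\neq i$ and $\partial_lf_i\not\equiv0$. A species *influences the readout* if a directed path, possibly of length zero, leads from it to some $I_\nu$.

**Theorem 9.** *Let $d\geq1$. Suppose that every species influences the readout. Then there is a proper algebraic set of diffusion matrices, depending only on $f$ and $h$, outside which Assumption 5 implies $M=N$ and, after renumbering, $\tilde D=D$. If some species does not influence the readout, then a model with fewer species reproduces every readout of $(D,f,h)$.*

*Proof.* Fix $j$, and let $\operatorname{dist}(i)\in\mathbb N_0\cup\{\infty\}$ be the distance from $j$ to $i$. For $i\neq j$, equation (3) reads

$$
(d_i|\xi|^2+\partial_if_i(u))\Theta_{ij}-\Theta_{ij}\Lambda_j-\dot\Theta_{ij}=-\sum_{l\to i}\partial_lf_i(u)\,\Theta_{lj}.
$$

The left side has leading part $(d_i-d_j)|\xi|^2\sigma(\Theta_{ij})$. By induction on $n$, the order of $\Theta_{ij}$ is at most $-2n$ whenever $\operatorname{dist}(i)\geq n$.

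Choose a set $I_\nu$ at finite distance $n$ from $j$. The same recursion shows that the term of degree $-2n$ in $(h_\nu'(u)\Theta)_j$ is $\phi_j(u)|\xi|^{-2n}$, where

$$
\phi_j=\sum_{j=i_0\to\dots\to i_n\in I_\nu}\partial_{i_n}h_\nu\prod_{r=1}^n\frac{\partial_{i_{r-1}}f_{i_r}}{d_j-d_{i_r}}.
$$

A shortest path from $j$ is determined by its set of vertices. Different paths therefore give different monomials in the independent variables $(d_j-d_i)^{-1}$. Fix a point of $U$ at which the coefficient of one of these monomials is nonzero. The value of $\phi_j$ there is a nonzero rational function of $D$. Outside its zero set, Lemma 6 gives $j\in I$. Doing this for every $j$ and applying Lemma 8 proves the first claim.

For the second claim, the species that influence the readout form a closed subsystem, and $h$ depends only on them. ∎

### 4.3 Resonant interactions

To determine the multipliers $q_j$, we use second variations. Let $\mathbb O$ be the ring obtained from $\mathbb K[\xi,\zeta]$ by inverting $\pi(\xi)$, $\pi(\zeta)$ and $\pi(\xi+\zeta)$ for all nonzero homogeneous polynomials $\pi$ over $\mathbb K$. Let $\mathbb B$ be the space of formal series $b=\sum_{m\leq m_0}b_m(\xi,\zeta)$, where $b_m\in\mathbb O$ is homogeneous of total degree $m$. The bidifferential operator $(\varphi,\psi)\mapsto c\,\partial_x^\alpha\varphi\,\partial_x^\beta\psi$ has the symbol $c\,\xi^\alpha\zeta^\beta$. Composition with $p,p'\in\mathbb S$ is defined by

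$$
pb=\sum_\alpha\frac{(\partial_\xi^\alpha p)(\xi+\zeta)\cdot\partial_x^\alpha b}{\alpha!},\qquad
b[p,p']=\sum_{\alpha,\beta}\frac{\partial_\xi^\alpha\partial_\zeta^\beta b\cdot\partial_x^\alpha p(\xi)\cdot\partial_x^\beta p'(\zeta)}{\alpha!\,\beta!}.
$$

These sums are finite in each degree. Leading parts multiply, and the dot obeys the product rule. Moreover,

$$
(pp')b=p(p'b),\qquad(rb)[p,p']=r(b[p,p']),\qquad b[p,p'][r,r']=b[pr,p'r'].
$$

Indeed, after expansion by the Leibniz rule, these are universal identities between derivatives of the factors. They hold because they hold for differential operators with arbitrary smooth coefficients.

For arrays, we sum over the species indices. For example, for columns $p,p'\in\mathbb S^N$,

$$
f_i''[p,p']=\sum_{j,l}\partial_j\partial_lf_i(u)\,p_j(\xi)\,p_l'(\zeta).
$$

Let $Y_a''$ be the second variation of $Y_a$, a matrix of bidifferential operators. Varying the identity $Y_{a^+}=Y_a'\,(D\Delta u+f(u))$ twice gives

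$$
Y_{a^+}''[p,p']=\dot Y_a''[p,p']+Y_a''[Ap,p']+Y_a''[p,Ap']+Y_a'f''[p,p'].\tag{5}
$$

The same formula holds for the second model.

The interaction of branches $j$ and $l$ is resonant with branch $i$ on the zero set of

$$
\rho_{ijl}=d_i|\xi+\zeta|^2-d_j|\xi|^2-d_l|\zeta|^2.
$$

The next lemma is the only source of the restriction $d\geq2$.

**Lemma 10.** *Let $d\geq2$, and let $a_1,a_2,a_3\in\mathbb K(\xi)$ be homogeneous.*

*i) If they are homogeneous of the same negative degree and $a_1(\xi)+a_2(\zeta)+a_3(\xi+\zeta)\in\rho_{ijl}\mathbb O$, then all three vanish.*

*ii) If $a_1,a_2\neq0$ and $a_1(\xi)a_2(\zeta)-a_3(\xi+\zeta)\in\rho_{ijl}\mathbb O$, then $a_3\neq0$. If in addition $d_i\neq d_l$, then all three belong to $\mathbb K$.*

*Proof.* See Appendix A.2. ∎

Part ii) implies that $\mathbb K\cap\rho_{ijl}\mathbb O=\{0\}$.

We next differentiate the linear relations between the $\delta y_a$. For an $\mathbb S$-linear map $\lambda:\mathcal W\to\mathbb S$ and $S=\sum_\beta s_\beta\partial_x^\beta\in\mathbb D$, put

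$$
S^\lambda=\sum_\beta\lambda(\delta s_\beta)(\xi)\,\zeta^\beta\in\mathbb B.
$$

**Lemma 11.** *Let $\lambda,\kappa:\mathcal W\to\mathbb S$ be $\mathbb S$-linear, and let $\sum_aS_a\delta y_a=0$ be a finite relation with $S_a\in\mathbb D$. Then*

$$
\sum_aS_aY_a''[\lambda\delta u,\kappa\delta u]=-\sum_aS_a^\lambda[1,\kappa\delta y_a].
$$

*If the $\delta v_n$ are linearly independent, the same holds with $\tilde Y_a$ and $v$ in place of $Y_a$ and $u$.*

*Proof.* We first show that

$$
(SS')^\lambda=S^\lambda[1,S']+S\,(S')^\lambda\qquad\text{for }S,S'\in\mathbb D.\tag{6}
$$

For $S\in\mathbb K$, this is the product rule for $\delta$. For $S=\partial_{x_r}$, we use that $\lambda(\delta\,\partial_{x_r}s)=(\xi_r+\partial_{x_r})\lambda(\delta s)$, where $\partial_{x_r}$ on the right acts on the coefficients. This gives

$$
(\partial_{x_r}S')^\lambda=(\xi_r+\zeta_r+\partial_{x_r})(S')^\lambda,
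$$

which is (6). By the composition rules, the operators $S$ that satisfy (6) for all $S'$ form a ring. This proves (6).

By independence of the $\delta u_n$, the given relation means that $\sum_aS_a(Y_a')_n=0$ in $\mathbb D$ for each $n$. The chain rule gives $((Y_a')_n)^\lambda=Y_a''[\lambda\delta u,e_n]$. Hence (6) yields

$$
\sum_a\Big(S_a^\lambda[1,(Y_a')_n]+S_aY_a''[\lambda\delta u,e_n]\Big)=0.
$$

Compose with $\kappa\delta u_n$ in the second argument and sum over $n$. The proof for $v$ is identical. ∎

**Lemma 12.** *Let $\Lambda',\Lambda''\in\mathbb S$ have leading parts $d_j|\xi|^2$ and $d_l|\xi|^2$, and put $\tau b=\dot b+b[\Lambda',1]+b[1,\Lambda'']$. Let $G_a\in\mathbb B$, and let $\Phi:\mathcal Y\to\mathbb B$ be $\mathbb S$-linear. Suppose that*

*i) $\sum_aS_aG_a=0$ for every finite relation $\sum_aS_a\delta y_a=0$ with $S_a\in\mathbb D$,*

*ii) $G_{a^+}=\tau G_a+\Phi(\delta y_a)$ for all $a$.*

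*Then $\sigma(\Phi(\eta_i))\in\rho_{ijl}\mathbb O$ for every $i\in I$.*

*Proof.* By (B3), property i) extends to relations with $S_a\in\mathbb S$. Hence there is an $\mathbb S$-linear map $\Gamma:\mathcal Y\to\mathbb B$ with $\Gamma(\delta y_a)=G_a$. Since $\tau(pb)=\dot pb+p\,\tau b$, the map $\Gamma\partial_t-\tau\Gamma$ is $\mathbb S$-linear. By ii), it equals $\Phi$. With $b=\Gamma(\eta_i)$, we obtain

$$
\Phi(\eta_i)=\Lambda_ib-\dot b-b[\Lambda',1]-b[1,\Lambda''].
$$

The leading part of the right side is $\rho_{ijl}\,\sigma(b)$. ∎

The interaction coefficients of the first model are

$$
F_{ijl}=\sum_n(\Theta^{-1})_{in}\,f_n''[\Theta e_j,\Theta e_l]=\partial_j\partial_lf_i(u)+\text{terms of negative degree}.
$$

Once Lemma 8 applies, we define $\tilde F_{ijl}$ in the same way from $g$ and $\tilde\Theta$.

**Proposition 13.** *Let $d\geq2$ and assume $(\mathcal C)$. Then $\mathcal Y=\mathcal U$, and for all $i,j,l$,*

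$$
\sigma\big(F_{ijl}[q_j,q_l]-q_i\tilde F_{ijl}\big)\in\rho_{ijl}\mathbb O.\tag{7}
$$

*Proof.* Suppose that the complement of $I$ is nonempty. It meets none of the $I_\nu$. By $(\mathcal C)$, there are $i\in I$, $l\notin I$ and $j$ with $\partial_j\partial_lf_i\not\equiv0$. Let $\lambda$ and $\kappa$ be the $j$-th and $l$-th coordinates with respect to $\eta$, extended linearly from $\mathcal U$ to $\mathcal W$. Put

$$
p=\lambda\delta u=\Theta e_j,\quad p'=\kappa\delta u=\Theta e_l,\quad G_a=Y_a''[p,p'],\quad\Phi(\delta u_n)=f_n''[p,p'].
$$

Since $\kappa$ vanishes on $\mathcal Y$, Lemma 11 gives property i) of Lemma 12. By (3), we have $Ap=\dot p+p\Lambda_j$ and $Ap'=\dot p'+p'\Lambda_l$. Thus (5) gives property ii), with $\Lambda'=\Lambda_j$ and $\Lambda''=\Lambda_l$. It follows that

$$
0\neq\partial_j\partial_lf_i(u)=\sigma(F_{ijl})=\sigma(\Phi(\eta_i))\in\rho_{ijl}\mathbb O,
$$

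which contradicts Lemma 10. Hence $\mathcal Y=\mathcal U$, and Lemma 8 applies.

Now let $j,l$ be arbitrary, and let $\lambda$ and $\kappa$ be the $j$-th and $l$-th coordinates with respect to $\tilde\eta$. The columns $p=\lambda\delta u=\Theta e_jq_j$ and $\tilde p=\lambda\delta v=\tilde\Theta e_j$ satisfy

$$
Ap=\dot p+p\tilde\Lambda_j,\qquad\tilde A\tilde p=\dot{\tilde p}+\tilde p\tilde\Lambda_j
$$

by (3) and (4). The same holds for $p'=\kappa\delta u$ and $\tilde p'=\kappa\delta v$, with $\tilde\Lambda_l$. Put

$$
G_a=Y_a''[p,p']-\tilde Y_a''[\tilde p,\tilde p'],\qquad\Phi=\Phi_1-\Phi_2,
$$

where $\Phi_1(\delta u_n)=f_n''[p,p']$ and $\Phi_2(\delta v_n)=g_n''[\tilde p,\tilde p']$. Property i) holds because the right side in Lemma 11 is the same for both models. Property ii) follows from (5), with $\Lambda'=\tilde\Lambda_j$ and $\Lambda''=\tilde\Lambda_l$. Finally, $\Phi_1(\eta_i)=F_{ijl}[q_j,q_l]$ and $\Phi_2(\eta_i)=q_i\tilde F_{ijl}$. Lemma 12 gives (7). ∎

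### 4.4 Determination of the model

We can now prove the main result.

**Theorem 14.** *Let $d\geq2$. Let $(D,f,h)$ be a model with $N$ species that satisfies $(\mathcal D)$, $(\mathcal C)$ and $(\mathcal A)$, and let $u$ be a trajectory with free initial value. Let $v$ be any trajectory of any model $(\tilde D,g,\tilde h)$ with at most $N$ species. If $h(u)=\tilde h(v)$ on a nonempty open subset of $Q$, then $(\tilde D,g,\tilde h,v)$ is equivalent to $(D,f,h,u)$.*

*In particular, this holds for every non-constant scalar readout whenever $f$ is rigid and the $d_n$ are distinct.*

*Proof.* By Proposition 13 and Lemma 8, we have $M=N$ and may assume that $\tilde D=D$. Put $P=\Theta\operatorname{diag}(q_j)\tilde\Theta^{-1}$. Then

$$
\delta u=P\,\delta v,\qquad AP=\dot P+P\tilde A,\qquad\tilde h'(v)=h'(u)P.\tag{8}
$$

Let $m_j$ be the order of $q_j$, and let $k=\max_jm_j$. The matrix $P$ has order $k$. Its leading part is diagonal, with entries $\sigma(q_j)$ if $m_j=k$ and zero otherwise.

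*Step 1: All $\sigma(q_j)$ belong to $\mathbb K$.* We claim that

$$
i\neq l,\quad\partial_j\partial_lf_i\not\equiv0,\quad m_j+m_l\geq m_i\quad\Longrightarrow\quad\sigma(q_i),\sigma(q_j),\sigma(q_l)\in\mathbb K.\tag{9}
$$

Under these hypotheses, the symbol in (7) has order at most $m_j+m_l$. Its term of this degree is

$$
\partial_j\partial_lf_i(u)\,\sigma(q_j)(\xi)\,\sigma(q_l)(\zeta)-c\,\sigma(q_i)(\xi+\zeta)
$$

for some $c\in\mathbb K$, possibly zero. This term either vanishes or is the leading part. In both cases it lies in $\rho_{ijl}\mathbb O$, so Lemma 10 ii) proves (9).

Each row $\tilde h_\nu'(v)=h_\nu'(u)P$ is nonzero, since $P$ is invertible. Hence $k\geq0$. Suppose that $k>0$, and choose $l$ with $m_l=k$. The degree $k$ part of $\tilde h'(v)=h'(u)P$ shows that $l$ lies in no $I_\nu$. By $(\mathcal C)$, there are $i\neq l$ and $j\in\{i,l\}$ with $\partial_j\partial_lf_i\not\equiv0$. For either value of $j$ we have $m_j+m_l\geq m_i$. Then (9) gives $m_l=0$, a contradiction. Thus $k=0$.

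Let $S=\{j:\sigma(q_j)\in\mathbb K\}$. In degree zero, (8) gives $\partial_j\tilde h_\nu(v)=\partial_jh_\nu(u)\,\sigma(P)_{jj}$. Choosing $j$ such that the left side is nonzero shows that $S$ meets every $I_\nu$. If $S$ were a proper subset, $(\mathcal C)$ would give $i\notin S$, $l\in S$ and $j\in S\cup\{i\}$ with $\partial_j\partial_lf_i\not\equiv0$. Then $m_j+m_l=m_j\geq m_i$, and (9) would give $i\in S$. Hence $S$ contains all species.

We have shown that $P=C+R$, where $C=\operatorname{diag}(c_j)$ with $c_j\in\mathbb K\setminus\{0\}$, and $R=\sum_{m<0}R_m$. In degree one, the second identity in (8) reads

$$
2D\,\xi\cdot\nabla_xC+|\xi|^2(DR_{-1}-R_{-1}D)=0.
$$

Its diagonal gives $\nabla_xC=0$. Therefore $\xi_1\delta c_j=\delta\,\partial_{x_1}c_j=0$, and so $\delta c_j=0$.

*Step 2: The remainder $R$ vanishes.* Consider the array $Z=f''[P,P]-Pg''$. The entries of $\Theta^{-1}Z[\tilde\Theta,\tilde\Theta]$ are the symbols in (7), and this array has the same leading part as $Z$. Thus the entry $(i,j,l)$ of $\sigma(Z)$ lies in $\rho_{ijl}\mathbb O$. The array $Z$ has order at most zero, and its degree zero part has entries in $\mathbb K$. This part must vanish, which means that

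$$
c_jc_l\,\partial_j\partial_lf_i(u)=c_i\,\partial_j\partial_lg_i(v).\tag{10}
$$

Consider any identity $c\,\phi(u)=\tilde\phi(v)$, with $\phi,\tilde\phi$ analytic, $c\in\mathbb K\setminus\{0\}$ and $\delta c=0$. Applying $\delta$ gives $c\,\phi'(u)(C+R)=\tilde\phi'(v)$. We separate degree zero from the negative degrees and iterate. This yields, for all multi-indices $\alpha$,

$$
c\,\Big(\prod_nc_n^{\alpha_n}\Big)\,\partial^\alpha\phi(u)=\partial^\alpha\tilde\phi(v),\qquad(\partial^\alpha\phi)'(u)\,R=0.\tag{11}
$$

This applies to $\phi=h_\nu$ and, by (10), to $\phi=\partial_j\partial_lf_i$.

Suppose that $R\neq0$ has order $\mu<0$. By (10), the array $Z$ has order at most $\mu$. Its term of degree $\mu$ is

$$
f''(u)[R_\mu(\xi),C]+f''(u)[C,R_\mu(\zeta)]-R_\mu(\xi+\zeta)\,g''(v),
$$

with pointwise products. Lemma 10 i), applied to each entry, gives $(\partial_lf_i)'(u)R_\mu=0$ for all $i,l$.

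Take a nonzero column of $R_\mu$, clear its denominators in $\xi$, and take a nonzero coefficient vector in $\mathbb K^N$. Evaluate it at a point $(t,x)$ where it is defined and nonzero. We obtain $s\in\mathbb R^N\setminus\{0\}$. By the last identity and (11), the functions $h_\nu's$ and $(\partial_lf_i)'s$ vanish to infinite order at $u(t,x)$. Hence $h's\equiv0$, and $f's$ is constant. The constant field $z=s$ then violates $(\mathcal A)$. Thus $R=0$.

*Step 3: The transformation is constant.* Since $P=C$ and $\nabla_xC=0$, equation (8) gives $f'(u)C-Cg'(v)=\dot C$. Choose a ball in $Q$ on which $C$ is analytic and invertible, and put $b=u-Cv$. Fix $(t,x)$ in this ball, and compare Taylor series at $w=v(t,x)$ by means of (11). For all $w$ in the convex set $\{w\in V:Cw+b\in U\}$, we find

$$
h(Cw+b)=\tilde h(w),\qquad f(Cw+b)=Cg(w)+\dot Cw+\gamma,\tag{12}
$$

where $\gamma=f(u)-Cg(v)-\dot Cv$.

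Let $\partial$ be one of $\partial_t,\partial_{x_r}$, and differentiate (12) with $w$ fixed. In the variable $\bar w=Cw+b$, define

$$
z(\bar w)=(\partial C)C^{-1}(\bar w-b)+\partial b.
$$

This field belongs to $\mathfrak a$. Near $\bar w=u(t,x)$, and hence on $U$, we obtain

$$
h'z=0,\qquad[z,f]=(\partial\dot C)w+\partial\gamma-(\partial C)C^{-1}(\dot Cw+\gamma).
$$

The last field belongs to $\mathfrak a$ because $C$ is diagonal. Condition $(\mathcal A)$ gives $z=0$. Hence $C$ and $b$ are constant on the ball, and $u=Cv+b$ on $Q$ by analyticity. Finally, $\gamma=(\partial_t-D\Delta)(u-Cv)=0$, so (12) becomes (1). ∎

## 5 Physically consistent model learning

### 5.1 Fixing units and offsets

A reaction term $g$ is *quasipositive* on a cube $[0,r]^N$ if $g_n(w)\geq0$ at all points of the cube with $w_n=0$. It *conserves mass* if $\sum_ng_n=0$. A polynomial field $f$ is of *mass action type* if all monomials of $f_n$ that do not contain $u_n$ have non-negative coefficients.

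**Corollary 15.** *In Theorem 14, let $h$ and $\tilde h$ be coordinate functions, and let $u\geq0$. Suppose that $f$ is of mass action type and conserves mass, and that $f'(0)$ is irreducible. Suppose that $v$ takes values in a cube $[0,r]^M\subset V$ on which $g$ is quasipositive and conserves mass. Then $(\tilde D,g,v)=(D,f,u)$ after renumbering.*

Irreducibility means that first-order reactions connect all species. By Example 2 iii), the hypotheses on $f$ hold for generic mass-conserving mass action kinetics of any degree $p\geq2$ with $N\geq2$ species.

*Proof.* We may take $U=\mathbb R^N$ and $h=u_1$. The last identity in (1) gives $c_1=1$ and $b_1=0$. Since $g$ conserves mass, $(c_n^{-1})_n$ is a left null vector of $f'(0)$. This matrix is irreducible, has non-negative off-diagonal entries, and has the left null vector $(1,\dots,1)$. The Perron-Frobenius theorem gives $C=\mathrm{Id}$.

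Split $b=b^+-b^-$ into its positive and negative parts. Since $v\geq0$ and $v+b\geq0$, the point $b^-$ lies in the cube. By (1), we have $f(b^+)=g(b^-)$. For each $n$, one of $b_n^+,b_n^-$ vanishes, so quasipositivity makes each component of this vector non-negative. By mass conservation, the vector is zero.

If $b_n^+=0$, the mass action form gives $0=f_n(b^+)\geq\sum_j\partial_jf_n(0)\,b_j^+$. Thus $\partial_jf_n(0)=0$ whenever $b_n^+=0<b_j^+$. Since $b_1^+=0$, irreducibility gives $b^+=0$.

If $b_n^-=0<b_j^-$, then $g_n(b^--\epsilon e_j)\geq0=g_n(b^-)$ for small $\epsilon>0$. Hence $0\leq\partial_jf_n(0)=\partial_jg_n(b^-)\leq0$. Irreducibility now gives $b^-=0$. ∎

### 5.2 Convergence of learned models

Let $(t_k,x_k)_{k\in\mathbb N}$ be dense in a nonempty open subset of $Q$. At level $m$, we are given samples $y_1^m,\dots,y_m^m$ with $\max_{k\leq m}|y_k^m-y(t_k,x_k)|\to0$.

Fix $r,\varrho>0$ and $p>d+2$. A *candidate* $\theta=(\tilde D,g,\tilde h,v)$ with $M=M(\theta)$ species consists of a model and a state. The maps $g$ and $\tilde h$ extend holomorphically to the complex $\varrho$-neighborhood of $[0,r]^M$, on which $\|\cdot\|_\varrho$ denotes the supremum norm. The state $v\in W_p^{1,2}(Q)^M$ takes values in $[0,r]^M$ and satisfies the Neumann condition. As in the all-at-once formulation of [1], it need not solve the differential equation. Put

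$$
\begin{aligned}
\mathcal R(\theta)&=|\tilde D|+|\tilde D^{-1}|+\|g\|_\varrho+\|\tilde h\|_\varrho+\|v\|_{W_p^{1,2}},\\
\mathcal E^m(\theta)&=\|\partial_tv-\tilde D\Delta v-g(v)\|_{L^p(Q)}+\max_{k\leq m}|\tilde h(v(t_k,x_k))-y_k^m|.
\end{aligned}
$$

Given classes $\mathcal F^m$ of candidates, a bound $K$ and tolerances $\epsilon_m\to0$, we select a candidate with the fewest species:

$$
\min_{\theta\in\mathcal F^m}M(\theta)\quad\text{s.t.}\quad\mathcal R(\theta)\leq K,\quad\mathcal E^m(\theta)\leq\epsilon_m.\tag{$\mathcal P^m$}
$$

**Assumption 16 (Approximation capacity).** Each problem $(\mathcal P^m)$ has a feasible candidate with $N$ species.

For example, suppose that $\mathcal F^m$ contains candidates $(D,f^m,h^m,u)$ with bounded $\mathcal R$ and $(f^m,h^m)\to(f,h)$ uniformly on the cube. Then the assumption holds if $K$ is large and $\epsilon_m$ dominates the approximation and data errors.

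**Theorem 17.** *Let $d\geq2$, let $(D,f,h,u)$ be as in Theorem 14, and let Assumption 16 hold. Then $(\mathcal P^m)$ has solutions. For any solutions $\theta^m=(D^m,g^m,\tilde h^m,v^m)$, with the species of all models ordered by their diffusion coefficients, the following holds.*

*i) $M(\theta^m)=N$ for large $m$, and $D^m\to D$.*

*ii) Every subsequence has a further subsequence that converges, uniformly on $[0,r]^N$ and on $\overline Q$, to a quadruple equivalent to $(D,f,h,u)$.*

*iii) Let $f,h,u$ be as in Corollary 15. If all candidates have a coordinate readout and a quasipositive, mass-conserving reaction term, then $g^m\to f$ in $\mathcal C([0,r]^N)^N$ and $v^m\to u$ in $\mathcal C(\overline Q)^N$.*

*Proof.* The objective takes values in $\mathbb N$, so solutions exist, and $M(\theta^m)\leq N$. Any subsequence has a further subsequence on which $M(\theta^m)$ is constant. Use the bound on $\mathcal R$, Montel's theorem and the compact embedding $W_p^{1,2}(Q)\subset\mathcal C(\overline Q)$. After another extraction, $D^m$ converges to a positive diagonal matrix, $g^m$ and $\tilde h^m$ converge locally uniformly to holomorphic maps, and $v^m$ converges weakly in $W_p^{1,2}$ and uniformly.

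Since $\mathcal E^m(\theta^m)\to0$, the limit state solves the limit system with Neumann conditions. By parabolic regularity, it is a trajectory. Its readout equals $y$ at all sample points, and hence on an open set. Theorem 14 shows that the limit is equivalent to $(D,f,h,u)$. This proves i) and ii).

The constraints in iii) pass to the limit. By Corollary 15, all subsequential limits then equal the true quadruple. ∎

### 5.3 Limitations

*Necessity of the conditions.* Each of the following examples violates one of the three conditions and satisfies the other two. In each case, Theorem 14 fails for all free initial values.

- *Without $(\mathcal D)$.* Let $f$ be rigid, $N\geq2$ and $D=\mathrm{Id}$. Every invertible linear mixing of the species gives a model with the same readout.

- *Without $(\mathcal C)$.* Let $d_1\neq d_2$, $h=u_1$ and $f=(u_2+d_1u_1^2,\ 2d_2u_1u_2)$. Condition $(\mathcal A)$ holds, since $[z,f]=(\alpha u_2+\beta,\ 2d_2\beta u_1)$ for $z=(0,\alpha u_2+\beta)$. With $H=\Delta y+y^2$, elimination of $u_2=\partial_ty-d_1H$ gives
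$$
\partial_t^2y-(d_1+d_2)(\Delta+2y)\partial_ty+d_1d_2(\Delta+2y)H=0.
$$
This equation is symmetric in $d_1$ and $d_2$. Hence $v=(y,\partial_ty-d_2H)$ solves the system with $d_1$ and $d_2$ interchanged. It is a trajectory, because $v_2$ is a linear combination of $\partial_tu_1$ and $u_2$. The observed species has diffusion coefficient $d_1$ in one model and $d_2$ in the other.

- *Without $(\mathcal A)$.* Let $N=3$, $h=u_1$ and $f_n=u_n(1-u_1-u_2u_3)$, with distinct $d_n$. Then $v=(u_1,e^tu_2,e^{-t}u_3)$ solves the system with $g(v)=f(v)+(0,v_2,-v_3)$.

*Scope.* The three conditions do not characterize identifiability. In particular, $(\mathcal C)$ with $L=1$ excludes species that enter the kinetics only linearly. In dimension one, we identify only $N$ and $D$. The proof uses analytic continuation and the non-analyticity of the initial value. It gives no stability rate, and it does not cover ReLU networks. Theorem 17 concerns solutions of $(\mathcal P^m)$ and provides no algorithm for finding them.

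## 6 Conclusions

In dimension $d\geq2$, one scalar readout of one generic trajectory determines a generic analytic RD system, including its hidden species. Distinct diffusion coefficients separate the species, and nonlinear interactions exclude every transformation other than a change of units and offsets. For generic mass-conserving mass action kinetics, quasipositivity and mass conservation remove this last freedom, and learned models converge to the true one. Quantitative stability, the one-dimensional case, and a classification for networks with first-order intermediates remain open.

## A Deferred proofs

### A.1 Proof of Proposition 4

An analytic hypersurface is locally a graph. Suppose that $u_0$ is not free. Then we can choose $k\geq1$, a splitting of the $k$-jet variables as $(z_*,z')\in\mathbb R\times\mathbb R^m$, a rational ball $\omega\Subset\Omega$, and rational $c\in\mathbb R^m$ and $r,B>0$, with the following property. There is a holomorphic function $G$ on the polydisc $|z'-c|_\infty<2r$, with $|G|\leq B$, such that the jet of $u_0$ satisfies

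$$
|z'(x)-c|_\infty\leq r,\qquad z_*(x)=G(z'(x))\qquad\text{for }x\in\omega.
$$

There are countably many such choices. Fix one, and let $\mathcal X'$ be the set of all $u_0$ for which such a $G$ exists. This set is closed by Montel's theorem. By (B4), it suffices to find a compactly supported probability measure for which every translate of $\mathcal X'$ is a null set.

For each $n$, take equally spaced points $x_{n,1},\dots,x_{n,n}$ on a fixed compact segment in $\omega$. Multiplying monomials by rescaled cut-off functions gives $\varphi_{n,a}\in\mathcal C_c^\infty(\omega)^N$ with the following properties. Their supports are disjoint for fixed $n$, the $k$-jet of $\varphi_{n,a}$ at $x_{n,a}$ is $(z_*,z')=(1,0)$, and $\|\varphi_{n,a}\|_{\mathcal C^s}\leq C_sn^s$ for all $s$. Let

$$
\varphi=\sum_{n\geq2}n^{-\log n}\sum_{a=1}^n\vartheta_{n,a}\varphi_{n,a},
$$

where the $\vartheta_{n,a}$ are independent and uniform on $[-1,1]$. The series converges in $\mathcal X$, uniformly in $\vartheta$. Hence its law has compact support.

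Fix $u_0\in\mathcal X$ and $p\in\mathbb N$, and put $n=p^m+1$. By Cauchy's estimates, every admissible $G$ is within $C2^{-p}$, on the cube $|z'-c|_\infty\leq r$, of a polynomial of degree less than $p$ in each variable. Here $C$ depends only on $B$ and $m$.

Condition on all $\vartheta_{n',a}$ with $n'\neq n$. This fixes the values $z'(x_{n,a})$ for $u_0+\varphi$. The polynomials above form a space of dimension $n-1$. Hence there is $\lambda\in\mathbb R^n$ with $\sum_a|\lambda_a|=1$ that annihilates their values at these $n$ points. If $u_0+\varphi\in\mathcal X'$, then

$$
\Big|\sum_a\lambda_az_*(x_{n,a})\Big|\leq C2^{-p}.
$$

The sum is a constant plus $n^{-\log n}\sum_a\lambda_a\vartheta_{n,a}$, and some $|\lambda_a|$ is at least $1/n$. Therefore

$$
\mathbb P(u_0+\varphi\in\mathcal X')\leq C\,n^{1+\log n}\,2^{-p}.
$$

The right side tends to zero as $p\to\infty$. ∎

### A.2 Proof of Lemma 10

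Choose a real two-dimensional plane on which none of the finitely many nonzero numerators of the $a_r$, and none of the polynomials $\pi$ in the denominators, vanishes identically. We can also arrange that every non-constant $a_r$ remains non-constant on it. Restricting $\xi$ and $\zeta$ to this plane reduces the lemma to $d=2$.

Work over an algebraic closure $\overline{\mathbb K}$, in the coordinates $w=\xi_1+\mathrm i\xi_2$ and $z=\xi_1-\mathrm i\xi_2$. Then $|\xi|^2=wz$. The hypotheses are symmetric under the exchange of $w$ and $z$. Write $(w_r,z_r)$, $r=1,2,3$, for the vectors $\xi$, $\zeta$ and $-\xi-\zeta$, and absorb the sign in $a_3$. With $(\gamma_1,\gamma_2,\gamma_3)=(d_j,d_l,-d_i)$, we have $-\rho_{ijl}=\sum_r\gamma_rw_rz_r$. On the plane $w_1+w_2+w_3=0$, define

$$
\ell_1=\gamma_2w_2-\gamma_3w_3,\qquad\ell_2=\gamma_3w_3-\gamma_1w_1,\qquad\ell_3=\gamma_1w_1-\gamma_2w_2.
$$

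These forms satisfy $\sum_r\ell_r=\sum_r\gamma_rw_r\ell_r=0$. They also have the following property.

$(*)$ On the line $w_r=0$, none of the forms $w_{r'},\ell_{r'}$ with $r'\neq r$ vanishes identically. The form $\ell_r$ vanishes there if and only if the two weights $\gamma_{r'}$ with $r'\neq r$ sum to zero.

Substitute $z_r=s\ell_r$, where $s$ is a new variable. Every nonzero homogeneous polynomial in $(w_r,z_r)$ remains nonzero. Thus the substitution is defined on $\mathbb O$, and it annihilates $\rho_{ijl}$.

i) Let $\mu<0$ be the common degree. Expand $a_r=\sum_{n\geq n_0}a_{rn}w^{\mu-n}z^n$ as a Laurent series in $z/w$. The coefficient of $s^n$ gives

$$
\sum_{r=1}^3a_{rn}\,w_r^{\mu-n}\ell_r^n=0.
$$

Let $n>\mu$. Along $w_r=0$, the function $w_r^{\mu-n}\ell_r^n$ has order $\mu-n$ or $\mu$, so it has a pole. The other two terms are regular there by $(*)$. Hence $a_{rn}=0$.

It follows that $a_r$ is a Laurent polynomial in which all exponents of $z$ are at most $\mu$. By symmetry, so are all exponents of $w$. A monomial of $a_r$ would then have degree at most $2\mu<\mu$. Thus $a_r=0$.

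ii) The substitution gives

$$
a_1(w_1,s\ell_1)\,a_2(w_2,s\ell_2)=a_3(w_3,s\ell_3),\tag{13}
$$

so $a_3\neq0$. Now let $d_i\neq d_l$ and $r\in\{1,3\}$. By $(*)$, the form $\ell_r$ does not vanish on the line $w_r=0$.

Suppose that $a_r$ has a zero or a pole along $z=\beta w$, with $\beta\in\overline{\mathbb K}\setminus\{0\}$. Regard (13) as an identity of rational functions of $s$. One of the other two factors must then have a zero or a pole at $s=\beta w_r/\ell_r$. Hence $\beta w_r/\ell_r=\beta'w_{r'}/\ell_{r'}$ for some $r'\neq r$ and $\beta'\neq0$. On the line $w_r=0$, the left side vanishes and the right side does not. This contradiction shows that $a_r$ is a multiple of a monomial $w^mz^n$.

The other two factors in (13) have neither a zero nor a pole along $w_r=0$, so $m=0$. By symmetry, $n=0$. Thus $a_1$ and $a_3$ are constant. By (13), so is $a_2$. ∎

## B Auxiliary results from the literature

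**(B1) Regularity.** *Trajectories are real analytic in $Q$. If the initial value is smooth, they are smooth on $[0,T[\,\times\Omega$.*

The second statement is interior Schauder theory. For the first, the Neumann realization of $D\Delta$ generates an analytic semigroup on $\mathcal C(\overline\Omega)^N$ [21, Chapter 3]. Since $f$ is analytic, $t\mapsto u(t)$ extends holomorphically to a neighborhood of every time in $]0,T[$ [22, Section 3.4]. The extension $u(t+\mathrm is,x)$ solves the elliptic system

$$
(\partial_t^2+\partial_s^2+D\Delta)u-\partial_tu+f(u)=0.
$$

It is smooth by elliptic regularity. Smooth solutions of analytic elliptic systems are analytic [23].

**(B2) Subanalytic sets** [24]. *Consider the sets obtained from semialgebraic sets and from graphs of analytic functions restricted to compact boxes, by finitely many Boolean operations, products and projections. If such a set has empty interior, then its closure is a finite union of embedded analytic submanifolds of positive codimension.*

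**(B3) Flatness** [25, Chapters 1 and 2]. *The ring $\mathbb D$ is a Noetherian domain. It has a skew field of fractions, which is flat over $\mathbb D$.*

The skew field $\mathbb S$ contains this field of fractions, so it is flat over $\mathbb D$ as well. Consequently, every $\mathbb S$-linear relation in $\mathcal W$ between elements of $\mathcal W_0$ is an $\mathbb S$-linear combination of $\mathbb D$-linear relations that hold in $\mathcal W_0$.

**(B4) Prevalence** [20]. *A Borel subset of a Fréchet space is called shy if all its translates are null sets for some compactly supported probability measure. Shy sets have empty interior, and countable unions of shy sets are shy.* A set is prevalent if its complement is contained in a shy set.
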